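\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lG}{\lambda^{\Gamma}}
\newcommand{\lT}{\lambda^{\Theta}}
\newcommand{\aRC}{\alpha_{\mathrm{RC}}}
\newcommand{\aJE}{\alpha_{\mathrm{JE}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Joint-Embedding vs Reconstruction:\\
One Short Proof for Both Alignment Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-supervised model learns what to ignore from its augmentations.
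For linear models, Van Assel, Ibrahim, Biancalani, Regev and Balestriero
determined how strongly the augmentations must imitate the noise in the data
for that noise to be discarded. They obtained one threshold for reconstruction
and one for joint-embedding, and the second is lower when the noise is strong.
We give a single elementary proof of both thresholds. After whitening, the two
methods maximize the same trace, with an exponent equal to $1$ for
joint-embedding and $2$ for reconstruction. A compactness argument then reduces
recovery to a comparison of scalars. The proof needs no Lagrange multipliers,
low-rank approximation theorem or eigenvector perturbation bound. It also covers
two points that the original argument passes over: the empirical correlation
between signal and noise, and an alignment exactly at the threshold.
\end{abstract}

\section{Introduction}

Self-Supervised Learning (SSL) replaces labels with randomly perturbed views of
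each input. When the inputs contain irrelevant features, one would like to know
which perturbations suffice to remove them from the representation. Van Assel et
al.~\cite{va} answered this question for linear versions of the two standard SSL
objectives. Their answer has since guided the design of augmentations for noisy
images~\cite{patil}. Our aim is to prove it as simply as possible.

\subsection{The Reconstruction-based approach}

A \emph{reconstruction} model encodes one view and decodes it to predict the
input. The analysis in~\cite{va} rewrites augmentation as a ridge penalty,
passes to a rank-constrained problem for the product of decoder and encoder, and
applies the Eckart--Young theorem. The threshold is then read from a block
decomposition of the resulting singular value problem.

\subsection{The Joint-embedding approach}

A \emph{joint-embedding} model brings the codes of two views together, under a
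constraint that rules out collapse. Here~\cite{va} uses the KKT conditions to
reach a nonsymmetric eigenvalue problem, symmetrizes it, and carries out a
second block analysis.

\subsection{Contributions}

The main result of~\cite{va} is the pair of necessary and sufficient alignment
conditions, together with their comparison (Theorem~\ref{thm:main} and
Corollary~\ref{cor} below). These statements and the closed forms behind them
are due to those authors. We contribute the following proof.

1. We write every encoder as a whitening map followed by a matrix with
orthonormal rows, up to a $k\times k$ factor. Expanding one square turns each
loss into a trace and yields both closed forms (Theorems~\ref{thm:rc}
and~\ref{thm:je}). This replaces the ridge reformulation, the Eckart--Young
theorem and the KKT analysis.

2. One fact, that a limit of maximizers is a maximizer, then gives recovery for
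both methods in both asymptotic regimes, as well as failure below the
thresholds. The block decompositions in \cite[Appendices A.4--A.5]{va} omit the
empirical signal--noise covariances, which are almost surely nonzero at finite
sample size. Our argument needs no such decomposition, so keeping these terms
costs nothing.

3. The ``only if'' statement also asserts failure \emph{at} the threshold, where
the limiting eigenvalues tie. This case is not treated in~\cite{va}. We settle
it by comparing two entries of a symmetric matrix.

\section{Background}

Let $X=(x_1,\dots,x_n)^\top\in\R^{n\times d}$ be the data, let $k\le d$ be the
representation dimension, and let $\mathcal T$ be a distribution over
transformations of $\R^d$. We write $x$ for a uniformly chosen sample, and
$\tau,\tau'$ for draws from $\mathcal T$ that are independent of each other and
of $x$. The matrix $\overline X$ has rows $\E_\tau[\tau(x_i)]^\top$. The second
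moments of the views are
\[
S=\E[\tau(x)\tau(x)^\top],\qquad
G=\E[\tau(x)\tau'(x)^\top]=\tfrac1n\overline X^\top\overline X,
\]
and $\Sigma=S-G$ is the augmentation covariance. Matrix norms are Frobenius
norms.

\textbf{Spectral Solutions of Linear Models.}
Eliminating a linear decoder to leave an eigenvalue problem is classical, both
in reduced-rank regression~\cite{izenman} and for autoencoders~\cite{baldi};
see~\cite{ham} for denoising autoencoders. De la Torre~\cite{torre} places many
component analysis methods in one such framework. Spectral descriptions of
joint-embedding objectives appear in~\cite{bl,luthra}. Recovery of a signal
subspace is also the criterion used by Ji et al.~\cite{ji} to compare
contrastive learning with autoencoders, and by Kamai et al.~\cite{kamai} to
compare alignment with prediction across modalities.

\textbf{Trace Maximization.}
Call $F\in\R^{k\times d}$ a \emph{frame} if $FF^\top=I_k$. A frame is
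\emph{leading} for a symmetric matrix $M$ if it maximizes $\tr(FMF^\top)$ among
frames. Part (a) of the next lemma is Fan's principle~\cite{fan} with its
equality case (see also~\cite{ow}). Part (b) is the usual compactness argument
for consistency of maximizers, in the style of Wald~\cite{wald}. We include
their standard proofs, with all other proofs, in Appendix~\ref{app}.

\begin{lemma}\label{lem:frame}
Let $M\in\R^{d\times d}$ be symmetric.
\begin{itemize}
\item[(a)] The leading frames of $M$ are the matrices $UQ_k^\top$, where $U$ is
orthogonal and the columns of $Q_k$ are any orthonormal eigenvectors for the $k$
largest eigenvalues of $M$. In particular, $F^\top F$ commutes with $M$ when $F$
is leading.
\item[(b)] If $M_t\to M$ and $F_t$ is leading for $M_t$, then the distance from
$F_t$ to the set of leading frames of $M$ tends to zero.
\end{itemize}
\end{lemma}

\textbf{Tied Eigenvalues.}
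In principal component analysis, sample eigenvectors are known to be
inconsistent when population eigenvalues coincide or nearly
coincide~\cite{anderson,prv}. The same phenomenon occurs at the alignment
threshold. Our treatment borrows an idea from degenerate perturbation
theory~\cite{kato}: within a tied eigenspace, the perturbation selects the
eigenvectors. We use no theorem from these works.

\section{Closed-Form Solutions by Whitening}

Throughout this section $S$ is positive definite, and $\mathcal T$ is otherwise
arbitrary. When eigenvalues or singular values repeat, every ordered
decomposition is allowed in the statements.

\subsection{Reconstruction-Based Self-Supervised Learning}

The linear reconstruction problem is
\begin{equation}\tag{SSL-RC}\label{rc}
\min_{E\in\R^{k\times d},\;D\in\R^{d\times k}}\ \E\|x-DE\,\tau(x)\|^2 .
\end{equation}

\begin{theorem}[\cite{va}]\label{thm:rc}
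Let $B=\frac1nX^\top\overline XS^{-1/2}=R\Phi P^\top$ be a singular value
decomposition, with $\phi_1\ge\dots\ge\phi_d$. The minimizers of \eqref{rc} with
$\rank E=k$ are exactly
\[
E=TP_k^\top S^{-1/2},\qquad D=R_k\Phi_kT^{-1},\qquad
T\in\R^{k\times k}\text{ invertible},
\]
where $P_k,R_k$ consist of the first $k$ columns of $P,R$, and
$\Phi_k=\diag(\phi_1,\dots,\phi_k)$. If $\phi_k>0$, every minimizer has
$\rank E=k$.
\end{theorem}

The rank condition is implicit in~\cite{va}. It matters only when $\phi_k=0$,
which will not occur in Section~\ref{sec:align}.

\subsection{Joint-Embedding-Based Self-Supervised Learning}

The linear joint-embedding problem is
\begin{equation}\tag{SSL-JE}\label{je}
\min_{W\in\R^{k\times d}}\ \E\|W\tau(x)-W\tau'(x)\|^2
\quad\text{subject to}\quad WSW^\top=I_k .
\end{equation}

\begin{theorem}[\cite{va}]\label{thm:je}
The minimizers of \eqref{je} are exactly $W=UQ_k^\top S^{-1/2}$, where $U$ is
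orthogonal and the columns of $Q_k$ are orthonormal eigenvectors for the $k$
largest eigenvalues of $S^{-1/2}GS^{-1/2}$.
\end{theorem}

\section{Alignment Requirements from a Single Trace}\label{sec:align}

We recall the model of~\cite{va} in Section~\ref{sec:model} and record the
supervised baseline in Section~\ref{sec:sl}. Section~\ref{sec:ssl} states the
thresholds, and Section~\ref{sec:compare} compares them.

\subsection{Data, Noise and Augmentation}\label{sec:model}

The clean matrix $X$ has rank $k$, with $1\le k<d$, and nonzero singular values
$\kappa_1,\dots,\kappa_k$. The corrupted data are $\widetilde X=X+N$, where the
rows of $N$ are independent $\mathcal N(0,\Gamma)$ vectors. For an alignment
$\alpha\ge0$, a view is
\[
\tau(x)=x+\theta+\alpha\gamma,\qquad
\theta\sim\mathcal N(0,\Theta),\quad \gamma\sim\mathcal N(0,\Gamma),
\]
with fresh independent $\theta$ and $\gamma$. The model assumes that the right
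singular vectors of $X$ diagonalize $\Gamma$ and $\Theta$. The objectives are
unchanged by an orthogonal change of coordinates, so we work in that basis:
\[
X^\top X=\diag(\kappa_1^2,\dots,\kappa_k^2,0,\dots,0),\quad
\Gamma=\diag(0,\dots,0,\lG_{k+1},\dots,\lG_d),\quad
\Theta=\diag(\lT_1,\dots,\lT_d).
\]
Here $\lG_j>0$ for $j>k$, and $\lT_i\ge0$ for all $i$. Thus
$\Sigma=\Theta+\alpha^2\Gamma$, and we call its diagonal entries
$\sigma_1,\dots,\sigma_d$.

\textbf{The two regimes.}
When $\alpha\to\infty$ with $n$ fixed, put $c_i=\kappa_i^2/n$ for $i\le k$. When
$n\to\infty$ with $\alpha$ fixed, the thresholds of~\cite{va} treat
$\kappa_i^2/n$ as a constant $c_i>0$. We allow, more generally,
\begin{equation}\label{rate}
\kappa_i^2/n=c_i+O(n^{-1/2}),\qquad c_i>0\quad(i\le k).
\end{equation}
In both regimes put $c_j=\lG_j$ for $j>k$. Define
\[
J=(I_k\ \ 0),\qquad
L=\diag\big((c_1+\lT_1)^{-1/2},\dots,(c_k+\lT_k)^{-1/2},0,\dots,0\big),\qquad
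W^\star=JL .
\]

\textbf{Recovery.}
For the clean data, the matrices $B$ and $S^{-1/2}GS^{-1/2}$ are diagonal, and
exactly their first $k$ diagonal entries are positive. By Theorems~\ref{thm:rc}
and~\ref{thm:je}, $W^\star$ is therefore the clean encoder of both methods (or
its limit as $n\to\infty$), up to the factor $T$ or $U$.\footnote{If
$\sigma_j=0$ for some $j>k$, the clean views vanish in coordinate $j$, and
column $j$ of the clean encoder is arbitrary. We apply the theorems to the other
coordinates and set that column to zero, as in the formulas of~\cite{va}.}
We say that \emph{reconstruction recovers} if, for every choice of optimal
encoders $\widetilde E^\star$ for $\widetilde X$, there are invertible matrices
$T$ with $T\widetilde E^\star\to W^\star$. Likewise,
\emph{joint-embedding recovers} if, for every choice of minimizers
$\widetilde W^\star$, there are orthogonal matrices $U$ with
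$U\widetilde W^\star\to W^\star$.

From now on $S$, $G$ and $B$ refer to the corrupted data. The augmentation is
centered, so with $C=\frac1n\widetilde X^\top\widetilde X$ we have
\begin{equation}\label{moments}
G=C,\qquad S=C+\Sigma,\qquad B=CS^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:limit}
(a) As $\alpha\to\infty$, for every realization of $N$, the matrix $S$ is
eventually positive definite and $S^{-1/2}\to L$.

(b) As $n\to\infty$, we have $\E\|C-\E C\|^4=O(n^{-2})$. Almost surely,
$C\to C_0=\diag(c_1,\dots,c_d)$ and $S\to S_0=C_0+\Sigma\succ0$.
\end{lemma}

\subsection{Supervised Learning Has No Threshold}\label{sec:sl}

Lemma~\ref{lem:limit} already gives the supervised result of~\cite{va}, which is
not needed for the main theorem. Let $Y\in\R^{n\times\ell}$ be deterministic
labels, and let $y$ be the label of the sample $x$.

\begin{proposition}[\cite{va}]\label{prop:sl}
Let $V^\star$ and $\widetilde V^\star$ be the least-norm minimizers of
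$\E\|y-V\tau(x)\|^2$ for $X$ and $\widetilde X$. Then
$\widetilde V^\star-V^\star\to0$ as $\alpha\to\infty$. The same holds almost
surely as $n\to\infty$, for every $\alpha\ge0$, if $\|Y\|^2/n$ stays bounded.
\end{proposition}

\subsection{Self-Supervised Learning Has a Sharp Threshold}\label{sec:ssl}

Set
\begin{align*}
\eta^2&=\min_{i\le k}\frac{c_i^2}{c_i+\lT_i}, &
\aRC^2&=\max_{j>k}\Big(\frac{\lG_j}{\eta^2}-\frac{\lT_j}{\lG_j}-1\Big),\\
\delta&=\min_{i\le k}\frac{c_i}{c_i+\lT_i}, &
\aJE^2&=\max_{j>k}\Big(\frac{1-\delta}{\delta}-\frac{\lT_j}{\lG_j}\Big).
\end{align*}
The numbers $\aRC^2$ and $\aJE^2$ may be negative, in which case the
corresponding condition below always holds.

\begin{theorem}[Alignment thresholds, \cite{va}]\label{thm:main}
For fixed $n$, both methods recover as $\alpha\to\infty$. For fixed
$\alpha\ge0$, as $n\to\infty$:
\begin{itemize}
\item reconstruction recovers almost surely if and only if $\alpha^2>\aRC^2$;
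\item joint-embedding recovers almost surely if and only if $\alpha^2>\aJE^2$.
\end{itemize}
When the condition fails, recovery has probability zero.
\end{theorem}

One proof serves both methods because, by \eqref{moments}, each selects a
leading frame of
\begin{equation}\label{M}
M=S^{-1/2}\,C^{p}\,S^{-1/2},\qquad
p=\begin{cases}1&\text{for joint-embedding},\\
2&\text{for reconstruction}.\end{cases}
\end{equation}
As $n\to\infty$, this matrix becomes diagonal with entries
$m_i=c_i^p/(c_i+\sigma_i)$, which we call \emph{scores}. Each threshold is the
value of $\alpha^2$ at which the largest noise score meets the smallest signal
score.

\begin{remark}
The rate in \eqref{rate} is used only when $\alpha^2$ equals the threshold.
Elsewhere, $\kappa_i^2/n\to c_i$ suffices. Appendix~\ref{app:rate} shows that
some such condition is needed at the threshold. The proof uses the augmentation
only through its mean and covariance, so $\theta+\alpha\gamma$ need not be
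Gaussian.
\end{remark}

\subsection{Comparison of the Two Alignment Requirements}\label{sec:compare}

\begin{corollary}[\cite{va}]\label{cor}
If $\max_{j>k}\lG_j<\eta^2/\delta$, then $\aJE^2>\aRC^2$. If
$\min_{j>k}\lG_j>\eta^2/\delta$, then $\aJE^2<\aRC^2$.
\end{corollary}

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Key takeaway.}
Joint-embedding ranks a direction by the fraction $c/(c+\sigma)$ of its variance
that two views share. Reconstruction multiplies this fraction by the data
variance $c$. The extra factor demotes weak noise and promotes strong noise.}}
\end{center}

\section{Conclusion}

The two thresholds of~\cite{va} are the cases $p=1$ and $p=2$ of one statement
about the matrix \eqref{M}. Away from the threshold, that statement follows from
Fan's principle and compactness. At the threshold, the empirical correlation
between signal and noise prevents recovery, apart from one degenerate case in
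which the minimizer is not unique. Our argument keeps $d$ fixed. A dimension
growing with $n$ would call for quantitative estimates in place of compactness.

\newpage
\appendix

\noindent\textbf{Outline of the appendix:}
\begin{itemize}
\item Sections~\ref{pf:frame}--\ref{pf:je} prove the trace lemma and the two
closed forms.
\item Sections~\ref{pf:limit} and~\ref{pf:sl} compute the limits of $S$ and
treat supervised learning.
\item Sections~\ref{pf:main} and~\ref{pf:cor} prove the thresholds and their
comparison.
\item Appendix~\ref{app:rate} explains the role of condition \eqref{rate}.
\end{itemize}

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:frame}}\label{pf:frame}

(a) Let $q_1,\dots,q_d$ be an orthonormal eigenbasis of $M$, with eigenvalues
$\mu_1\ge\dots\ge\mu_d$. For a frame $F$, the weights $w_i=\|Fq_i\|^2$ lie in
$[0,1]$ and sum to $k$. Hence
\[
\sum_{i\le k}\mu_i-\tr(FMF^\top)
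=\sum_{i\le k}(\mu_i-\mu_k)(1-w_i)+\sum_{i>k}(\mu_k-\mu_i)\,w_i\ \ge\ 0 .
\]
Equality holds exactly when the row space of $F$ contains each $q_i$ with
$\mu_i>\mu_k$ and is orthogonal to each $q_i$ with $\mu_i<\mu_k$. Its remaining
directions then lie in the eigenspace of $\mu_k$, which gives the claim.

(b) Frames form a compact set. For any frame $F'$, we have
$\tr(F_tM_tF_t^\top)\ge\tr(F'M_tF'^\top)$. Passing to the limit shows that every
limit point of $(F_t)$ is leading for $M$. \qed

\subsection{Proof of Theorem~\ref{thm:rc}}\label{pf:rc}

Any encoder can be written as $E=TFS^{-1/2}$, with $F$ a frame and
$T\in\R^{k\times k}$ possibly singular: choose $F$ whose row space contains that
of $ES^{1/2}$. The code $z=FS^{-1/2}\tau(x)$ satisfies $\E[zz^\top]=I_k$ and
$\E[xz^\top]=BF^\top$. The loss is therefore
\[
\E\|x-DTz\|^2=\E\|x\|^2-\tr(FB^\top BF^\top)+\|DT-BF^\top\|^2 .
\]
It is minimal exactly when $F$ is leading for $B^\top B=P\Phi^2P^\top$ and
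$DT=BF^\top$. By Lemma~\ref{lem:frame}(a), after absorbing an orthogonal factor
into $T$, this means $F=P_k^\top$ and $DT=R_k\Phi_k$. Finally, $T$ is invertible
if and only if $\rank E=k$, and $DT=R_k\Phi_k$ forces this when $\phi_k>0$. \qed

\subsection{Proof of Theorem~\ref{thm:je}}\label{pf:je}

The constraint says that $W=FS^{-1/2}$ for a frame $F$. The loss is then
\[
2\tr(WSW^\top)-2\tr(WGW^\top)=2k-2\tr\big(FS^{-1/2}GS^{-1/2}F^\top\big),
\]
and Lemma~\ref{lem:frame}(a) applies. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}\label{pf:limit}

The first $k$ columns of $N$ vanish, so the upper-left $k\times k$ block of $C$
is exactly $\diag(\kappa_i^2/n)$.

(a) With $\Delta=\diag(I_k,\alpha^{-1}I_{d-k})$, we have
\[
\Delta S\Delta\ \to\ \diag(c_1+\lT_1,\dots,c_k+\lT_k,\lG_{k+1},\dots,\lG_d)\succ0 .
\]
Thus $S\succ0$ eventually, and $S^{-1}=\Delta(\Delta S\Delta)^{-1}\Delta\to L^2$.
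The claim follows because the square root is continuous on positive semidefinite
matrices.

(b) For $i\le k<j$,
\begin{equation}\label{cross}
\sqrt n\,C_{ij}\sim\mathcal N\big(0,\ \lG_j\kappa_i^2/n\big).
\end{equation}
For $i,j>k$, the entry $C_{ij}$ is an average of $n$ i.i.d.\ variables with mean
$\Gamma_{ij}$ and finite fourth moment. In both cases the centered fourth moment
of $C_{ij}$ is $O(n^{-2})$. This is summable, so $C-\E C\to0$ almost surely,
while $\E C\to C_0$. \qed

\subsection{Proof of Proposition~\ref{prop:sl}}\label{pf:sl}

The normal equations give $\widetilde V^\star=\frac1nY^\top(X+N)S^{-1}$ and
$V^\star=\frac1nY^\top XL_n^2$, where $L_n$ is $L$ with $\kappa_i^2/n$ in place
of $c_i$. As $\alpha\to\infty$, use $S^{-1}\to L^2=L_n^2$ and $NL=0$. As
$n\to\infty$, the entries of $\frac1nY^\top N$ are centered Gaussians of variance
$O(1/n)$, so they tend to zero almost surely as above. The matrix
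$\frac1nY^\top X$ is bounded and supported on its first $k$ columns, and the
first $k$ rows of $S^{-1}-L_n^2$ tend to zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

When $n\to\infty$, we work on the almost sure event of
Lemma~\ref{lem:limit}(b). In both regimes $S\succ0$ eventually, and $\phi_k>0$
because $\rank C\ge k$. By Theorems~\ref{thm:rc} and~\ref{thm:je}, the optimal
encoders are, up to the permitted factor, the matrices $FS^{-1/2}$ with $F$
leading for the matrix $M$ of \eqref{M}.

By Lemma~\ref{lem:limit}, in both regimes $S^{-1/2}$ converges,
$JS^{-1/2}\to W^\star$, and $M$ has a limit $M_0$. Lemma~\ref{lem:frame}(b)
therefore gives:
\begin{equation}\label{criterion}
\text{if the leading frames of $M_0$ are the $UJ$ with $U$ orthogonal, then
recovery holds.}
\end{equation}

\paragraph{a) Asymptotic $\alpha\to\infty$.}
Here $M_0=LC^pL$ vanishes outside its upper-left $k\times k$ block. That block
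is positive definite. Indeed, a nonzero $v$ supported on the first $k$
coordinates has $v^\top Cv>0$, and hence also $v^\top C^2v=\|Cv\|^2>0$. By
Lemma~\ref{lem:frame}(a), criterion \eqref{criterion} applies.

\paragraph{b) Asymptotic $n\to\infty$, away from the threshold.}
Here $M_0=\diag(m_1,\dots,m_d)$, with $m_i=c_i^p/(c_i+\sigma_i)$. The smallest
signal score $\rho=\min_{i\le k}m_i$ is $\delta$ for $p=1$ and $\eta^2$ for
$p=2$. For $j>k$,
\begin{equation}\label{scalar}
m_j<\rho\quad\Longleftrightarrow\quad
\alpha^2>\frac{(\lG_j)^{p-1}}{\rho}-\frac{\lT_j}{\lG_j}-1,
\end{equation}
and likewise with equalities. The maximum over $j$ of the last expression is
$\aJE^2$ for $p=1$ and $\aRC^2$ for $p=2$. Above the threshold, all noise scores
are thus below $\rho$, and \eqref{criterion} applies.

Conversely, suppose that recovery holds. Multiplying by $S^{1/2}\to S_0^{1/2}$
gives $TF\to J$ for some invertible matrices $T$. Since $J$ has full row rank,
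the projectors onto the row spaces converge:
\begin{equation}\label{proj}
\Pi:=F^\top F\ \to\ \Pi_0:=J^\top J .
\end{equation}
By Lemma~\ref{lem:frame}(b), $J$ is then leading for $M_0$, so $m_j\le\rho$ for
all $j>k$. This excludes recovery below the threshold.

\paragraph{c) Asymptotic $n\to\infty$, at the threshold.}
Now $m_i=m_j=\rho$ for some fixed $i\le k<j$. Suppose that recovery holds, and
put
\[
Z=C-C_0,\qquad H=C^p-\rho S,\qquad \Pi'=S^{-1/2}\,\Pi\,S^{1/2}.
\]
The matrix $H\Pi'=S^{1/2}(M-\rho I)\Pi S^{1/2}$ is symmetric, because $\Pi$
commutes with $M$. Also $\Pi'\to\Pi_0$, by \eqref{proj} and because $S_0$ is
diagonal. Rows $i$ and $j$ of $H$ are polynomial in $Z$ and vanish at $Z=0$, so
they are $O(\|Z\|)$. Therefore
\[
H_{ij}=(H\Pi_0)_{ji}-(H\Pi_0)_{ij}
=(H\Pi')_{ji}-(H\Pi')_{ij}+o(\|Z\|)=o(\|Z\|).
\]
On the other hand, expanding $C=C_0+Z$ gives
\[
H_{ij}=b\,Z_{ij}+O(\|Z\|^2),\qquad
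b=\begin{cases}1-\rho,&p=1,\\ c_i+c_j-\rho,&p=2.\end{cases}
\]
Since $\rho=m_j\le c_j^{p-1}$, we have $b>0$ unless $p=\rho=1$.

If $b>0$, recovery thus forces $Z_{ij}=o(\|Z\|)$. We show that this event has
probability zero. By \eqref{cross}, $\sqrt nZ_{ij}$ is Gaussian with variance
bounded away from zero. By \eqref{rate} and Lemma~\ref{lem:limit}(b),
$\sqrt n\,\E\|Z\|$ is bounded. Hence, for $\varepsilon>0$ and uniformly in $n$,
\[
\Prob\big(|Z_{ij}|\le\varepsilon^2\|Z\|\big)
\le\Prob\big(\sqrt n|Z_{ij}|\le\varepsilon\big)
+\Prob\big(\sqrt n\|Z\|\ge1/\varepsilon\big)=O(\varepsilon).
\]
By Fatou's lemma, the probability that $|Z_{ij}|\le\varepsilon^2\|Z\|$ for all
large $n$ is also $O(\varepsilon)$. Now let $\varepsilon\to0$.

If $p=\rho=1$, then $\sigma_1=\dots=\sigma_k=\sigma_j=0$, so the two views agree
in these $k+1$ coordinates. A feasible $W$ whose row space is spanned by the
coordinate vectors $e_2,\dots,e_k,e_j$ has zero loss. This choice of minimizers
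violates \eqref{proj}. (Here $W^\star$ is a minimizer too, which is why recovery
must refer to every choice of minimizers.) \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

The $j$-th term in the maximum defining $\aRC^2$, minus the $j$-th term in the
maximum defining $\aJE^2$, equals $\lG_j/\eta^2-1/\delta$. This is negative for
every $j$ under the first hypothesis, and positive for every $j$ under the
second. \qed

\section{Effect of a Drifting Signal Variance at the Threshold}\label{app:rate}

Condition \eqref{rate} cannot be replaced by mere convergence in the equality
case. Take $d=2$, $k=1$, $\Theta=\diag(1,0)$, $\Gamma=\diag(0,1)$, $\alpha=1$ and
$\kappa_1^2/n=1+n^{-1/8}$. Then $c_1=1$, $\delta=1/2$ and $\alpha^2=\aJE^2$.
Since $\Sigma=I$, the joint-embedding matrix $M=C(C+I)^{-1}$ has the same leading
frames as $n^{1/8}(C-I)$. The fourth moment bound in Section~\ref{pf:limit} still
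holds and gives $n^{1/8}(C-\E C)\to0$ almost surely. Hence
$n^{1/8}(C-I)\to\diag(1,0)$, and by Lemma~\ref{lem:frame} joint-embedding
recovers almost surely.

\end{document}
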